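\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Exact Inference for Input Convex Neural Networks\\ Takes Cubically Many Local Readouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual-certified inference minimizes an input convex neural network (ICNN) by reading its complete subdifferential and curvature at feasible iterates. We determine how many such readouts exact inference requires. For ICNNs with $s$ ReLU units and $P$ parameters, $s\le P\le s^2$, on the Euclidean ball in any fixed dimension $d\ge4$, the worst-case number is $\Theta(Ps)$. Densely connected networks therefore need $\Theta(s^3)$ readouts, whereas classical constructions give only $\Omega(s)$. The lower bound holds for randomized methods, for every local oracle, and for strongly convex objectives with a nondegenerate interior minimizer. The upper bound is independent of the weight values and needs only automatic differentiation. Complete local geometry thus saves at most a constant factor in the worst-case cost of finding a minimizer. In certifying a given point, however, one complete readout can replace $\Theta(Ps)$ single-subgradient queries. The proof combines a monotone form of bit extraction with the reuse of one circuit in nested spherical caps.
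\end{abstract}

\section{Introduction}

An input convex neural network (ICNN) \citep{amos} defines a decision through the convex problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}F(x),\qquad F=f_\theta+\Phi ,
\end{equation}
where $f_\theta$ is the network, $\Phi$ is a known convex term, and $\X\subseteq\R^d$ is the feasible set. Automatic differentiation (AD) supplies one subgradient per input. \citet{dci} recover the entire subdifferential, and the Hessian where it exists, from the network's dual multipliers. Their dual-certified inference (DCI) turns this readout into an exact optimality test and a descent direction. They prove global convergence with a proximal safeguard, and quadratic convergence near nondegenerate interior minimizers. They also suggest that quasi-Newton, active-set, or hybrid variants could be faster.

These guarantees do not bound the number of readouts made before the fast regime begins. Classical lower bounds give a partial answer \citep{ny,bgp}. They hide a bit string in a function built from terms such as
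\begin{equation}\label{eq:toy}
t\longmapsto\max\{0,\ 2^{-1}(t_1-t),\ \ldots,\ 2^{-n}(t_n-t)\},
\end{equation}
where $t_i$ encodes the first $i$ bits and each query uncovers $O(1)$ bits on average. An ICNN spends one unit on each piece, so $s$ units force $\Omega(s)$ queries. No ICNN computes \eqref{eq:toy} much more cheaply. Every preactivation is convex, so an ICNN has at most $2s$ breakpoints along any line.

There is a second obstacle to a stronger bound. An oracle returns exact real numbers, so one answer may expose an entire weight. To force more queries than there are parameters, a network must release each weight a few bits at a time, and an ICNN has no negative hidden weights with which to cancel the remaining bits. This leads to our question: \textit{How many local readouts does exact inference require, as a function of network size?}

The answer is the number of parameters times the number of units. We make three contributions.

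(1) We construct ICNNs with $s$ units and $P$ parameters for which every feasible method based on local information needs $\Omega(Ps)$ queries on the ball. Their minimizers satisfy the regularity assumptions of the quadratic convergence theorem for DCI. For layered networks of depth $L$ and logarithmic width, the bound is $\Omega(L^2/\log L)$.

(2) We show that $O(dPs)$ AD calls always suffice to find an exact minimizer, for arbitrary real weights. The lower bound is therefore tight in every fixed dimension $d\ge4$.

(3) We determine the value of the complete readout for certification. At the apex of a Lorentz cone it decides optimality at once, while a single-subgradient oracle needs $\Theta(Ps)$ queries in the worst case.

\section{Problem Statement}

\paragraph{Network model.}
An ICNN with $s$ units computes
\begin{equation}\label{eq:model}
z_i=\ReLU\Big(w_i^\top x+w_{i0}+\sum_{j<i}U_{ij}z_j\Big),\qquad
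f(x)=w_0^\top x+w_{00}+\sum_{i=1}^sc_iz_i ,
\end{equation}
with $U_{ij},c_i\ge0$. An \emph{architecture} specifies which $U_{ij}$ may be nonzero, and $\theta\in\R^P$ collects all its weights and biases. As in \citet{bakaev}, connections may skip layers. The layered backbone of \citet{dci} is a special case, which Corollary~\ref{cor:layered} treats separately. Following that paper, a point is \emph{structurally nondegenerate} if no preactivation vanishes there.

For $\sigma\in\{0,1\}^s$, replacing the $i$th ReLU by multiplication by $\sigma_i$ gives an affine function $f_\sigma$, called a \emph{branch}. Since $U,c\ge0$, induction over the units gives $f_\sigma\le f$. Hence $f=\max_\sigma f_\sigma$.

\paragraph{Oracles.}
An algorithm knows $\X$, $\Phi$, and the architecture. It queries points $x\in\X$ and outputs a point of $\X$. Computation between queries is free. This is the standard model of \citet{ny} and \citet{bgp}. We use two oracles.
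\begin{itemize}
\item A \emph{branch oracle} returns $f(x)$ and the gradient of some branch that is active at $x$. AD with $\ReLU'(0)\in\{0,1\}$ is an example.
\item The \emph{complete local oracle} returns the germ of $f$ at $x$. It distinguishes two networks unless they agree on a neighborhood of $x$ in $\R^d$.
\end{itemize}
The germ determines $\partial F(x)$ and all local curvature. It therefore determines the DCI direction in every metric, and the residual
\[
\mathcal R(x)=\operatorname{dist}\big(0,\partial F(x)+N_\X(x)\big),
\]
where $N_\X$ is the normal cone. It also yields an active branch, since every vertex of $\partial f(x)$ is the gradient of one. Neither oracle exposes weights or hidden states.

\paragraph{Notation.}
$\B_d$ is the closed Euclidean unit ball. Vector inequalities, including strict ones, hold in every coordinate. Implicit constants may depend on $d$.

\section{Hiding Many Bits in a Small ICNN}\label{sec:construction}

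We build a circuit that reads many bits from a few inputs, and then show how to use one circuit many times. The proofs are in Appendix~\ref{app:construction}.

\subsection{Guarded families and locks}

A \emph{tree of depth $N$} on $\B_d$ consists of relatively open sets $S_\pi\subseteq\B_d$, indexed by binary strings of length at most $N$. We require that $S_\varnothing=\B_d$ and that $S_{\pi0},S_{\pi1}$ are disjoint subsets of $S_\pi$.

\begin{definition}[Guarded and hard families]
Functions $(f_b)_{b\in\{0,1\}^N}$ are \emph{guarded} by the tree if $f_b=f_{b'}$ near $x$ whenever $b,b'$ both extend $\pi$ and $x\in\B_d\setminus S_\pi$. For functions on $\R^d\times\R$, we require equality near $(x,0)$. A guarded family on $\R^d$ is an \emph{$N$-bit hard family} if each $f_b$ is positive on $\B_d\setminus S_b$ and negative somewhere in $\B_d$.
\end{definition}

A \emph{monotone circuit} has gates that take a nonnegative linear combination of inputs and earlier gates, optionally followed by ReLU. Its \emph{size} is the total number of inputs, gates, and wires. Its output $M$ is Lipschitz and positively homogeneous, and $M(v)\le0$ for $v\le0$.

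\begin{definition}[Lock]
An \emph{$N$-bit lock in dimension $d$} consists of a monotone circuit $M$ with $J$ inputs, a tree of depth $N$ on $\B_d$, affine maps $v_b:\R^d\times\R\to\R^J$, and unit vectors $x_b\in\R^d$. With $\psi_b(x,h)=M(v_b(x,h))$, we require:
\begin{enumerate}
\item[(L1)] $v_b(x_b,0)<0$ and $\partial_hv_b<0$;
\item[(L2)] $\psi_b(x,0)>0$ for $x\in\B_d\setminus S_b$;
\item[(L3)] the family $(\psi_b)$ is guarded by the tree.
\end{enumerate}
\end{definition}

The string $b$ enters only through the inputs, so the same circuit can serve different strings at different places. Condition (L1) provides a point where the circuit is switched off, and a direction $h$ in which it switches off everywhere.

\subsection{A lock with ten inputs}

\begin{proposition}[Monotone bit extraction]\label{prop:base}
For every $n\ge1$ there is an $n$-bit lock in dimension $2$ with ten inputs and size $O(n)$.
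\end{proposition}

A recurrence with nonnegative coefficients decodes $n$ bits from three numbers. Its unwanted real-valued contribution is the same for all pieces of \eqref{eq:toy}, so one further input cancels it exactly. The remaining kinks of the decoder occur only where the affected pieces are negative, and hence invisible.

\subsection{Reusing a lock in nested caps}

\begin{theorem}[Repetition]\label{thm:repeat}
Suppose there is an $N$-bit lock in dimension $d$ with $J$ inputs and size $m$, and let $K\ge1$. Then in dimension $d+1$ there exist:
\begin{enumerate}
\item[(a)] a $KN$-bit hard family of ICNNs that share a branch and have a common architecture with $O(m+K)$ units and $O(m+KJ)$ parameters;
\item[(b)] a $KN$-bit lock with $O(KJ)$ inputs and size $O(m+KJ)$.
\end{enumerate}
\end{theorem}

Each stage places the lock in a small cap of the ball. Opening it reveals a boundary point where all its inputs are negative, and the next stage occupies a much smaller cap at that point. In part (a), a stage costs $O(1)$ new units and supplies $N$ new bits.

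Apply part (b) to the $m$-bit lock of Proposition~\ref{prop:base}, using $m$ stages. The result is an $m^2$-bit lock in dimension $3$ with $O(m)$ inputs and size $O(m)$. Part (a) then gives the following.

\begin{corollary}[Compressed hard family]\label{cor:hard}
For $1\le K\le m$ there is a $Km^2$-bit hard family of ICNNs in dimension $4$. Its members share a branch and have a common architecture with $O(m)$ units and $O(Km)$ parameters.
\end{corollary}

\section{Query Complexity of Certified Inference}\label{sec:complexity}

We now convert hard families into lower bounds and show that these are tight. The proofs are in Appendix~\ref{app:complexity}.

\subsection{Lower bound for complete local geometry}

\begin{theorem}[Lower bound]\label{thm:lower}
For each $d\ge4$ there are constants $c,s_0>0$ with the following property. For $s\ge s_0$ and $s\le P\le s^2$, some architecture with at most $s$ units and $P$ parameters contains a finite family of ICNNs $f$ such that, with $\X=\B_d$ and $F=f+\frac12\|x\|^2$:
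\begin{enumerate}
\item[(i)] the unique minimizer of $F$ is interior and structurally nondegenerate, and $\nabla^2F=I$ near it;
\item[(ii)] on a uniformly random member, every randomized algorithm that makes at most $cPs$ queries to the complete local oracle outputs, with probability at least $1/2$, a point $x$ satisfying
\[
F(x)-\min_\X F>2\qquad\text{and}\qquad\mathcal R(x)>1 .
\]
\end{enumerate}
\end{theorem}

The theorem covers the local iteration of DCI with any feasible line search and any metric computed from previous readouts. It also covers quasi-Newton, bundle, and hybrid variants that use the same information. A proximal safeguard solved by local queries is included, with its inner queries counted. By (i), a single Newton step finishes the problem once the iterate is close enough. By (ii), getting that close takes $\Omega(Ps)$ readouts.

\subsection{A matching upper bound from automatic differentiation}

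\begin{theorem}[Upper bound]\label{thm:upper}
Let $\X\subset\R^d$ be nonempty, compact, and convex, and let $\Phi$ be finite and convex on $\R^d$. For every architecture with $s$ units and $P$ parameters, a deterministic algorithm finds an exact solution of \eqref{eq:problem} using at most
\[
1+2(d+1)P\ln\!\big(2^{s+1}(s+1)\big)
\]
queries to any branch oracle.
\end{theorem}

The algorithm tracks algebraic varieties that may contain $\theta$ and queries a centerpoint of their predicted minimizers. Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} give worst-case complexity $\Theta(Ps)$ for the complete local oracle. An architecture with all connections $j<i$ contains every ICNN with $s$ units, so its complexity is $\Theta(s^3)$.

\subsection{Certification and layered networks}

The two oracles differ sharply when the candidate point is given.

\begin{corollary}[Value of the complete readout]\label{cor:cert}
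Fix $d\ge4$, let $s\le P\le s^2$ with $s$ large, and let $\X=\{(x_0,x)\in\R\times\R^d:\|x\|\le x_0\}$. Consider deciding whether $0\in\partial f(0)+N_\X(0)$ for bias-free ICNNs with at most $s$ units and $P$ parameters. One complete local query suffices. With any branch oracle, $O(Ps)$ queries suffice. For some architecture and some branch oracle, success probability $2/3$ requires $\Omega(Ps)$ queries.
\end{corollary}

A superlinear bound also holds without connections that skip hidden layers.

\begin{corollary}[Layered backbones]\label{cor:layered}
Fix $d\ge3$ and a sufficiently large constant $C$. For layered ICNNs of depth $L$ and width $\lceil C\log L\rceil$, minimization over $\B_d$ with success probability $2/3$ requires $\Omega(L^2/\log L)$ complete local queries. It can be done deterministically with $O(L^2\log^3L)$ branch queries.
\end{corollary}

\section{Conclusion and Discussion}

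In the worst case, complete local geometry reduces the cost of certifying a point from $\Theta(Ps)$ queries to one, but leaves the cost of finding a minimizer at $\Theta(Ps)$. A method can avoid the lower bound only by querying infeasible points or by using nonlocal information, such as the weights, the hidden states, or an exact proximal oracle.

The results concern exact inference with unrestricted real weights. Our instances have very large Lipschitz constants. This is unavoidable, because cutting-plane methods need only logarithmically many queries in the ratio of that constant to the accuracy \citep{ny}. The upper bound counts queries and makes no claim about running time. Our construction uses the curvature of $\X$, and we do not know the complexity over a box or with infeasible queries. We also do not know whether the cubic bound holds in dimensions two and three.

\section*{AI Use Statement}
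This manuscript was produced by an AI system. The proofs have not been machine-checked.

\appendix

\section{Related Work}

\paragraph{ICNN inference and expressivity.}
\citet{dci} study ICNNs with added quadratic and norm modules \citep{soc}. Our lower bounds need at most one known quadratic module, and the upper bound allows any known modules inside $\Phi$. \citet{bakaev} and \citet{hl} bound the depth and size needed to represent convex functions. \citet{tian} and \citet{ye} study the computational hardness of stationarity tests for explicitly given nonconvex models. These works do not address query complexity.

\paragraph{Oracle complexity.}
Nested hard functions are due to \citet{ny}, and the string-guessing argument in Lemma~\ref{lem:guess} is due to \citet{bgp}. Implemented as ICNNs, their examples give a bound linear in the number of units. We know of no published superlinear bound for ICNNs in fixed dimension. For exact linear programming, \citet{dvz} show that the dimension alone cannot bound the number of separation queries. They give an $O(d^2\log(d/\delta))$ bound in terms of a condition number $\delta$, and \citet{jiang} gives bounds for rational minimizers. Theorem~\ref{thm:upper} needs neither assumption, at the price of unrestricted computation. \citet{kerger} also deals with exact real answers, proving lower bounds for value oracles in growing dimension.

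\paragraph{Techniques.}
Bit extraction comes from lower bounds on VC dimension \citep{bmm,bhlm}, where the product of parameters and units also appears. Those networks use signed weights and reveal only a sign. Here the hidden weights must be nonnegative, and the entire germ must conceal the unread bits. Theorem~\ref{thm:upper} combines halving \citep{littlestone}, centerpoint queries \citep{basu}, and the B\'ezout inequality. \citet{grigoriev} uses halving over algebraic sign conditions to bound queries in a different problem.

\section{Proofs for the Construction}\label{app:construction}

We use two standard devices. First, a gate without ReLU becomes an ICNN unit if we add a large bias and subtract it in later units. This preserves the function on the ball of radius $2$, which is all we need. Second, maxima can be computed by a chain \citep{chen}:
\begin{equation}\label{eq:chain}
\max\{G_0,\ldots,G_K\}=G_K+H_K,\qquad H_0=0,\quad H_{k+1}=\ReLU(H_k+G_k-G_{k+1}).
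\end{equation}
Indeed, $H_k=\max_{j\le k}G_j-G_k$. The chain is a monotone circuit whenever $G_K$ and all differences $G_k-G_{k+1}$ are nonnegative combinations of available inputs and gates.

\subsection{A monotone decoder}

For $\omega\in\R^3$, set $(A_1,O_1)=(\omega_1,\omega_2)$ and
\begin{equation}\label{eq:decoder}
A_{j+1}=6\big(O_j+2\ReLU(A_j)+\omega_3\big),\qquad O_{j+1}=6(O_j+A_j).
\end{equation}

\begin{lemma}[All sign patterns occur]\label{lem:decoder}
For each $b\in\{0,1\}^n$ there is $\kappa_b\in\R^3$ with $(2b_j-1)A_j(\kappa_b)>0$ for $j=1,\ldots,n$.
\end{lemma}

\begin{proof}
Take $\omega_3=-1$, so that \eqref{eq:decoder} gives $A_{j+1}-O_{j+1}=6(|A_j|-1)$. Starting from $A_{n+1}=O_{n+1}=0$, define backward
\[
A_j=(2b_j-1)\Big(1+\frac{A_{j+1}-O_{j+1}}6\Big),\qquad O_j=\frac{O_{j+1}}6-A_j .
\]
If $|A_{j+1}|\le2$ and $|O_{j+1}|\le3$, the second factor of $A_j$ lies in $[1/6,11/6]$. Thus $A_j$ has the required sign, both bounds persist, and \eqref{eq:decoder} holds. Put $\kappa_b=(A_1,O_1,-1)$.
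\end{proof}

Since these signs are strict, $A_j$ agrees near $\kappa_b$ with a linear form $A_{b,j}$. By homogeneity there is $C\ge1$, depending only on $n$, such that
\begin{equation}\label{eq:valid}
A_j=A_{b,j}\quad\text{and}\quad(2b_j-1)A_j>\Delta/C\qquad\text{near }\Delta\kappa_b-\zeta\one,\quad\text{whenever }0<C\zeta\le\Delta .
\end{equation}
Define
\[
E(\Delta)=\sum_{j=1}^n\big[\ReLU(A_j)-b_jA_{b,j}\big](\Delta\kappa_b-\zeta\one).
\]
Enlarge $C$ so that $E$ is $C$-Lipschitz for all $b$ and $\zeta$. By \eqref{eq:valid}, $E$ vanishes for $\Delta\ge C\zeta$. Hence
\begin{equation}\label{eq:error}
E(\Delta)\le C\,\ReLU(C\zeta-\Delta)\qquad\text{for all }\Delta\in\R .
\end{equation}

\subsection{The lock with ten inputs}\label{app:base}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Set $\varepsilon=1/(2C)$ and $\rho=1/(40C^2)$. Define
\[
q_i=\sum_{j\le i}(2b_j-1)\rho^j,\qquad q=q_n,\qquad t_i=q_i-\frac{\rho^i}4,\qquad\delta_j=\frac{\rho^{j-1}-5\rho^j}4>0 .
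\]
Then $t_j-t_{j-1}=2b_j\rho^j+\delta_j$. Since $\sum_{j>i}\rho^j\le\rho^i/39$,
\begin{equation}\label{eq:gaps}
\rho^i/5\le q-t_i\le\rho^i/3 .
\end{equation}
With $\gamma=-(1+h)$, the pieces we want to compute are
\begin{equation}\label{eq:target}
T_i(t,h)=t_i(1+h)-t-h=T_n+\sum_{j>i}(2b_j\rho^j+\delta_j)\gamma,\qquad1\le i\le n .
\end{equation}

\emph{Inputs.}
We use five affine functions of $(t,h)$: the function $\gamma$, the three coordinates of
$\omega=(q-t)\kappa_b+\zeta\gamma\one$, and
\[
I=T_n-2\varepsilon\sum_{j=1}^nb_jA_{b,j}(\omega).
\]
At $(q,0)$, their values are $-1$, $-\zeta\one$, and $-\rho^n/4+O(\zeta)$. Their $h$-derivatives are $-1$, $-\zeta\one$, and $t_n-1+O(\zeta)$. Choose $\zeta>0$, independently of $b$, so that all these quantities are negative and $C\zeta<\rho^n/5$.

\emph{Circuit.}
Put $z_j=\ReLU(A_j(\omega))$ and $z_j'=\ReLU(A_j(\omega)+2\rho^j\gamma/\varepsilon)$. Define
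\[
D_i=\sum_{j>i}(\varepsilon z_j+\varepsilon z_j'+\delta_j\gamma),\qquad
Y_i=I+2\varepsilon\sum_{j\le i}z_j+D_i,\qquad
\varphi_b=\max\{2^{-1}Y_1,\ldots,2^{-n}Y_n,0\}.
\]
For $i<n$,
\begin{equation}\label{eq:difference}
2Y_i-Y_{i+1}=I+2\varepsilon\sum_{j\le i}z_j+2\varepsilon z'_{i+1}+2\delta_{i+1}\gamma+D_{i+1}.
\end{equation}
All coefficients here and in $Y_n$ are nonnegative and independent of $b$. Using \eqref{eq:chain} and running sums, a monotone circuit of size $O(n)$ computes $\varphi_b$ from the five inputs.

\emph{Exact cancellation.}
We claim that, near every point $(t,0)$,
\begin{equation}\label{eq:exact}
\varphi_b=\max\{2^{-1}T_1,\ldots,2^{-n}T_n,0\}.
\end{equation}
Fix $i$ and write $\Delta=q-t$. Suppose first that $\Delta\ge\rho^i/5$. Then \eqref{eq:valid} gives $z_j=b_jA_{b,j}(\omega)$ near $(t,0)$ for all $j$. For $j>i$ we also have
\[
2\rho^j/\varepsilon\le\rho^i/(10C)<\Delta/C,
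\]
so $\varepsilon z_j'=\varepsilon z_j+2b_j\rho^j\gamma$ near $(t,0)$. By \eqref{eq:target}, $Y_i=T_i$ there.

Suppose next that $\Delta<\rho^i/5$. Then $T_i(t,0)<0$ by \eqref{eq:gaps}. Using $z_j'\le z_j$, then \eqref{eq:error} and $2\varepsilon C=1$, we get
\begin{align*}
Y_i(t,0)&\le T_n(t,0)+2\varepsilon E(\Delta)-\sum_{j>i}\delta_j\\
&=\Delta+2\varepsilon E(\Delta)-\frac{\rho^i}4+\sum_{j>i}\rho^j
\ \le\ \max\{\Delta,C\zeta\}-\frac{\rho^i}5\ <\ 0 .
\end{align*}
In both cases $\ReLU(Y_i)=\ReLU(T_i)$ near $(t,0)$, which proves \eqref{eq:exact}.

\emph{The lock.}
Let $\bar b$ be the complement of $b$, so that $q_i(\bar b)=-q_i(b)$. For $x=(t,t')\in\R^2$, set
\[
\psi_b(x,h)=\varphi_b(t,h)+\varphi_{\bar b}(-t,h),\qquad x_b=\big(q,\sqrt{1-q^2}\big).
\]
The ten inputs satisfy (L1). For $\pi$ of length $i\ge1$, let $S_\pi=\{x\in\B_2:|t-q_i|<\rho^i\}$. Siblings have centers $2\rho^i$ apart, and $2\rho^{i+1}\le\rho^i$, so these sets form a tree.

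Let $b$ extend $\pi$, and let $x\notin S_\pi$. If $t\ge q_i+\rho^i$, every $T_j(t,0)$ is negative, so $\varphi_b$ vanishes near $(t,0)$. If $t\le q_i-\rho^i$, then $T_i(t,0)\ge3\rho^i/4$. For $j>i$, \eqref{eq:gaps} gives $T_j\le T_i+\rho^i/3<2T_i$ at this point, so piece $j$ is strictly inactive. In both cases the germ of $\varphi_b$ depends only on $\pi$. The reflected term is handled in the same way, which proves (L3). One of the two terms is positive at $(x,0)$ and the other is nonnegative, which proves (L2).
\end{proof}

\subsection{Placing a lock on a paraboloid}

Fix a lock as in Theorem~\ref{thm:repeat}. Put $M^+(v,a)=\ReLU(M(v)+a)$. This circuit is nonnegative and vanishes on nonpositive inputs. Let $\Pi$ be the Euclidean projection onto $\B_d$, and define
\[
\mathcal P=\{(\hat t,Z)\in\R^d\times\R:\|\hat t\|^2\le Z\},\qquad
\hat S_\pi=\{(\hat t,Z)\in\mathcal P:\Pi\hat t\in S_\pi\}.
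\]

\begin{lemma}[One stage]\label{lem:stage}
There are affine maps $\hat u_b:\R^{d+1}\to\R^{J+1}$ and an affine function $\hat g$, independent of $b$, such that:
\begin{enumerate}
\item[(C1)] $\hat u_b(x_b,1)<0$, $\hat g(x_b,1)<0$, and $\partial_Z\hat u_b<0$;
\item[(C2)] $\max\{M^+(\hat u_b),\hat g\}>0$ on $\mathcal P\setminus\hat S_b$;
\item[(C3)] if $b,b'$ extend $\pi$, then $M^+(\hat u_b)=M^+(\hat u_{b'})$ near each point of $\mathcal P\setminus\hat S_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, choose $\lambda>0$ with $\psi_b(\cdot,0)>2\lambda$ on $\B_d\setminus S_b$ for all $b$. Suppose that $\|\hat t\|\le1+\eta$, $|h|\le\eta$, and $\Pi\hat t\notin S_\pi$. Then $(\hat t,h)$ lies within $2\eta$ of the compact set $(\B_d\setminus S_\pi)\times\{0\}$. We can therefore fix $\eta\in(0,1)$ such that, near all such points, $\psi_b>2\lambda$ and $\psi_b=\psi_{b'}$ for all $b,b'$ extending $\pi$. Set
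\[
\hat u_b(\hat t,Z)=\big(v_b(\hat t,\eta Z/2),\ R(1-Z)-\lambda\big),\qquad\hat g=Z-1-\lambda/R .
\]
On $\mathcal P\cap\{Z\ge1\}$, Lipschitz continuity bounds $\psi_b(\hat t,\eta Z/2)$ by a constant times $Z$. Choose $R>\lambda/\eta$, independently of $b$, so large that $\psi_b(\hat t,\eta Z/2)\le R(Z-1)$ on $\mathcal P\cap\{Z\ge1+\eta\}$. Then $M^+(\hat u_b)$ vanishes near this set.

On the rest of $\mathcal P$ we have $\|\hat t\|\le1+\eta$ and $0\le\eta Z/2\le\eta$. Thus (C3) follows from the choice of $\eta$. If $\hat g\le0$, then $Z\le1+\eta$ and the last input is at least $-2\lambda$, which gives (C2). Finally, (C1) follows from (L1).
\end{proof}

\subsection{Nested caps}

Let $\X=\B_{d+1}$. Write $b=b^1\cdots b^K$ in blocks of $N$ bits, and let $\pi_k=b^1\cdots b^k$. Start with a fixed unit vector $p_0$, the constant maps $u_0=V_0=-\one\in\R^{J+1}$ and $g_0=-1$, and $S^*_\varnothing=\X$.

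Stage $k$ will define a unit vector $p_k$, affine maps $u_k$ and $g_k$, and the next $N$ levels of a tree $S^*$. It will also define affine functions $\ell_{k,0},\ldots,\ell_{k,d+1}$ and vectors $W_{k,i}>0$ with
\begin{equation}\label{eq:select}
u_k=u_{k-1}+\sum_iW_{k,i}\,\ell_{k,i},\qquad V_k=V_{k-1}+\sum_iW_{k,i}\ReLU(\ell_{k,i}).
\end{equation}
Write $\Psi_k=M^+(u_k)$. We maintain four properties.
\begin{enumerate}
\item[(I1)] We have $p_k\in S^*_{\pi_k}$. At $p_k$, all $\ell_{j,i}$ with $j\le k$ are positive, $u_k<0$, and $g_0<\cdots<g_k<0$.
\item[(I2)] At each $x\in\X$, either $V_k<0$, or there is $j\in\{1,\ldots,k\}$ such that $\ell_{l,i}>0$ for $l\le j$, $\ell_{l,i}<0$ for $j<l\le k$, and $u_l<0$ for all $l\le k$ other than $j$.
\item[(I3)] For $k\ge1$ there is $\lambda_k>0$, depending only on $\pi_k$, with $\max_{1\le j\le k}\max\{\Psi_j,g_j\}\ge\lambda_k$ on $\X\setminus S^*_{\pi_k}$.
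\item[(I4)] For $1\le j<k$, we have $u_k<0$ and $g_k<\lambda_j$ on $\X\setminus S^*_{\pi_j}$.
\end{enumerate}
They hold for $k=0$. Assume that they hold for $k-1$.

\paragraph{Definition of the stage.}
Choose a relative neighborhood $\mathcal U\subseteq S^*_{\pi_{k-1}}$ of $p_{k-1}$ on which the inequalities in (I1) persist. On $\mathcal U$, \eqref{eq:select} gives $V_{k-1}=u_{k-1}$ and $u_0<\cdots<u_{k-1}<0$.

Put $y=1-p_{k-1}^\top x$, and let $t\in\R^d$ be orthonormal coordinates perpendicular to $p_{k-1}$. Then $\X=\{\|t\|^2\le y(2-y)\}$. For $0<r<1$, the affine bijection $\chi(x)=(t/r,2y/r^2)$ maps $\X$ into $\mathcal P$. Define
\begin{gather*}
u_k=r\,\hat u_{b^k}\circ\chi,\qquad g_k=\varepsilon_k\,\hat g\circ\chi,\qquad
p_k=\chi^{-1}\big(\sqrt{1-r^2/4}\;x_{b^k},\,1\big),\\
S^*_{\pi_{k-1}\pi}=S^*_{\pi_{k-1}}\cap\chi^{-1}(\hat S_\pi)\qquad\text{for }|\pi|\le N .
\end{gather*}
Direct substitution shows that $\|p_k\|=1$. Below we choose first $r$ and then $\varepsilon_k>0$ small enough for all $2^N$ values of $b^k$ at once. Thus \emph{$r$, $\chi$, and $g_k$ depend only on $\pi_{k-1}$.}

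\paragraph{Selecting the inputs with $d+2$ units.}
Use the coordinates $\xi=2y/r$ and $\tau=r^{-1/4}t$. On $\X$ they satisfy $\|\tau\|^2\le r^{1/2}\xi$. Put
\[
\alpha=-\partial_Z\hat u_{b^k}>0,\qquad\bar u=-u_{k-1}(p_{k-1})>0 .
\]
As $r\to0$, the coefficients in the basis $(1,\xi,\tau)$ converge:
\begin{equation}\label{eq:limit}
u_k\longrightarrow-\alpha\xi,\qquad u_{k-1}\longrightarrow-\bar u .
\end{equation}
Fix scalars $0<c_-<c_+$ with $c_-\alpha<\bar u<c_+\alpha$ for all $b^k$. Let $n_1,\ldots,n_{d+1}$ be the unit vertices of a regular simplex centered at $0\in\R^d$. The functions
\[
\ell_{k,0}=c_+-\xi,\qquad\ell_{k,i}=c_--\xi+n_i^\top\tau\quad(1\le i\le d+1)
\]
form a basis of the affine functions, so \eqref{eq:select} determines the vectors $W_{k,i}$. By \eqref{eq:limit},
\[
W_{k,0}\to W_+:=\frac{\bar u-c_-\alpha}{c_+-c_-}>0,\qquad
(d+1)W_{k,i}\to W_-:=\frac{c_+\alpha-\bar u}{c_+-c_-}>0\quad(i\ge1).
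\]
Hence all $W_{k,i}$ are positive for small $r$.

\paragraph{Verification of (I2).}
As $r\to0$, the cap $\X\cap\{\xi\le2c_+\}$ shrinks to $p_{k-1}$, and $\tau\to0$ uniformly on it. For small $r$ it lies in $\mathcal U$, and there are three cases.
\begin{itemize}
\item If $\xi\le c_-/2$, every $\ell_{k,i}$ is positive. The second alternative of (I2) holds with $j=k$.
\item If $c_-/2\le\xi\le2c_+$, then $V_k$ is uniformly close to
\[
-\bar u+W_+\ReLU(c_+-\xi)+W_-\ReLU(c_--\xi).
\]
This function is nonincreasing and equals $-\alpha\xi$ for $\xi\le c_-$. It is therefore at most $-\alpha c_-/2$ here, so $V_k<0$.
\item If $\xi\ge2c_+$, the bound $\|\tau\|\le r^{1/4}\sqrt\xi$ and \eqref{eq:limit} give $\ell_{k,i}<0$ and $u_k<0$. Thus $V_k=V_{k-1}$, and the previous alternative persists.
\end{itemize}
We also take $r$ so small that the point $e_k=-p_{k-1}$, where $\xi=4/r$, falls in the third case. Then $u_k(e_k)<0$.

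\paragraph{Verification of the other properties.}
As $r\to0$, we have $\xi(p_k)=r\to0$ and $\chi(p_k)\to(x_{b^k},1)$. For small $r$, the point $p_k$ therefore falls in the first case, and (C1) gives $u_k(p_k)<0$ and $g_k(p_k)<0$. By (C2), $p_k\in S^*_{\pi_k}$.

Choose $\varepsilon_k$ so small that $g_k(p_k)>g_{k-1}(p_k)$ and that $g_k<\lambda_j$ on $\X$ for $1\le j<k$. This completes (I1). It also gives (I4), because points outside $\mathcal U$ fall in the third case.

Finally, let $x\in\X\setminus S^*_{\pi_k}$. Condition (C2), applied at the first stage $j$ with $x\notin S^*_{\pi_j}$, gives $\max\{\Psi_j(x),g_j(x)\}>0$. Compactness yields (I3).

\subsection{The repetition theorem}

\begin{proof}[Proof of Theorem~\ref{thm:repeat}]
We first show that
\begin{equation}\label{eq:separate}
M^+(V_K)=M^+\Big(\max_{1\le k\le K}u_k\Big)=\max_{1\le k\le K}\Psi_k\qquad\text{near }\X,
\end{equation}
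where the middle maximum is coordinatewise. By \eqref{eq:select}, $u_k\le V_K$ for all $k$. In the first alternative of (I2), all three expressions vanish near $x$. In the second, we have $V_K=u_j$ near $x$, and $u_l<\min\{0,u_j\}$ for $l\ne j$. All three expressions then equal $\Psi_j$.

\emph{Part (a).}
Choose $\Lambda>0$ with $\Lambda\lambda_k-1\ge\lambda_k$ for all $k$ and all $b$. Define
\begin{equation}\label{eq:final}
f_b=\max\{\Lambda M^+(V_K)+g_0,\ g_1,\ldots,g_K\}.
\end{equation}
By \eqref{eq:separate}, near $\X$ this is the maximum of the $K$ \emph{stage terms} $\max\{\Lambda\Psi_k+g_0,\,g_k\}$.

Let $x\in\X\setminus S^*_{\pi_k}$. By (I3), one of the first $k$ stage terms is at least $\lambda_k$ at $x$. By (I4), all later terms are smaller than $\lambda_k$. Therefore
\begin{equation}\label{eq:inactive}
f_b(x)>0,\quad\text{and all stage terms after the $k$th are strictly inactive at }x .
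\end{equation}
Also, $f_b(p_K)=g_K(p_K)<0$ by (I1).

To prove guardedness, let $b,b'$ extend $\pi$ and let $x\notin S^*_\pi$. We may take $\pi$ to be the shortest prefix with this property. Write $\pi=\pi_{k-1}\pi'$ with $1\le|\pi'|\le N$. Then $\chi(x)\notin\hat S_{\pi'}$ at stage $k$. By \eqref{eq:inactive}, later stages do not affect either germ. The earlier stage terms and $g_k$ are identical for $b$ and $b'$, and the two functions $\Psi_k$ agree near $x$ by (C3). Hence $f_b=f_{b'}$ near $x$.

The network uses $K(d+2)$ units for the functions $\ReLU(\ell_{k,i})$. The $J+1$ coordinates of $V_K$ use $O(KJ)$ nonnegative weights. The circuit $M^+$ has size $O(m)$, and the chain \eqref{eq:chain} for \eqref{eq:final} has $K$ units. This gives the stated counts. Switching off the first unit of that chain and switching on the others gives the branch $g_1$, which is independent of $b$.

\emph{Part (b).}
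Choose $\nu\in(0,1)$, independently of $b$, with $u_k(e_k)<\nu\,u_{k+1}(e_{k+1})$ for $1\le k<K$. Set
\begin{gather*}
\tilde u_k(x,h)=u_k(x)+\nu^kh\,u_k(e_k),\qquad\tilde g_k(x,h)=g_k(x)-\nu^kh,\\
\tilde\psi_b=\max\Big\{\Lambda M^+\big(\max_{1\le k\le K}\tilde u_k\big)+\tilde g_0,\ \tilde g_1,\ldots,\tilde g_K\Big\}.
\end{gather*}
By \eqref{eq:chain}, a monotone circuit of size $O(m+KJ)$, independent of $b$, computes $\tilde\psi_b$ from the inputs
\[
\tilde u_k-\tilde u_{k+1}\ \ (1\le k<K),\qquad\tilde u_K,\qquad
\tilde g_k-\tilde g_{k+1}\ \ (0\le k<K),\qquad\tilde g_K .
\]
These are negative at $(p_K,0)$ by (I1) and \eqref{eq:select}. Their $h$-derivatives are negative by the choice of $\nu$. Thus (L1) holds with the unit vector $p_K$. Since $\tilde\psi_b(\cdot,0)=f_b$ on $\X$, (L2) holds as well.

The second equality in \eqref{eq:separate} and the assertion \eqref{eq:inactive} rest on strict inequalities at $x$. They therefore remain valid near $(x,0)$ for the functions with tildes. Moreover, $u_k$ is affine and $M^+$ is homogeneous, so for small $|h|$
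\[
M^+(\tilde u_k(x,h))=(1+\nu^kh)\,\Psi_k\Big(\frac{x+\nu^kh\,e_k}{1+\nu^kh}\Big).
\]
The germ of the left side at $(x,0)$ is thus determined by the germ of $\Psi_k$ at $x$ and by $e_k$, which depends only on $\pi_{k-1}$. The guardedness argument of part (a) now proves (L3).
\end{proof}

\section{Proofs for the Query Complexity}\label{app:complexity}

\subsection{The lower bound}

\begin{lemma}[String guessing, after \citealp{bgp}]\label{lem:guess}
Let $(f_b)$ be guarded by a tree of depth $N$, and let $b$ be uniform. An algorithm that makes $Q$ complete local queries in $\B_d$ queries a point of $S_b$ with probability at most $2Q/N$.
\end{lemma}

\begin{proof}
Fix the algorithm's randomness. Strengthen the oracle so that it returns the shortest prefix $\pi$ of $b$ with $x\notin S_\pi$, or all of $b$ if there is none. This answer determines the germ. Given the history, a prefix of $b$ is known and the other bits are uniform. A query lies in at most one set on each level of the tree. It therefore reveals at least $j$ new bits with probability at most $2^{1-j}$, and at most two new bits in expectation. A query in $S_b$ reveals all of $b$. Markov's inequality finishes the proof.
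\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a large constant $C_d$, apply Corollary~\ref{cor:hard} with $m=\lfloor s/C_d\rfloor$ and $K=\min\{m,\lfloor P/s\rfloor\}$. If $d>4$, compose with the projection onto the first four coordinates. This gives an $N$-bit hard family $(f_b)$ on $\B_d$ with $N=Km^2=\Omega(Ps)$. The size limits hold with room for one more unit.

Choose an interior point $x_b^\circ$ with $f_b(x_b^\circ)<0$. Taking it generic, we may assume that each preactivation is either nonzero there or identically zero nearby. A preactivation of the second kind is convex and hence nonnegative everywhere. Add $1$ to its bias and compensate in the later biases and the output. The function is unchanged, and $x_b^\circ$ becomes structurally nondegenerate.

Choose $\mu>0$ such that, for all $b$, we have $\mu f_b>2$ on $\B_d\setminus S_b$ and $\mu f_b(x_b^\circ)<-1$. Our networks are
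\[
f(x)=\max\{\mu f_b(x),\,-\langle x_b^\circ,x\rangle\}.
\]
The new piece is strictly inactive on $\B_d\setminus S_b$, so the family remains guarded. At $x_b^\circ$ it is the only active piece. Thus $F=\frac12\|x-x_b^\circ\|^2-\frac12\|x_b^\circ\|^2$ nearby, which proves (i).

Let $x\in\B_d\setminus S_b$. Then $F(x)-F(x_b^\circ)>2$. Every $g\in\partial F(x)+N_\X(x)$ satisfies
\[
F(x)-F(x_b^\circ)\le g^\top(x-x_b^\circ)\le2\|g\|,
\]
so $\mathcal R(x)>1$. Count the output as one more query. If $Q+1\le N/4$, Lemma~\ref{lem:guess} shows that it lies outside $S_b$ with probability at least $1/2$. This proves (ii).
\end{proof}

\subsection{The upper bound}

We use two classical results.
\begin{itemize}
\item \emph{Centerpoint theorem} \citep{rado}. A finite, positively weighted set in $\R^d$ has a point $\bar x$ in its convex hull such that every closed halfspace containing $\bar x$ carries at least a fraction $1/(d+1)$ of the weight.
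\item \emph{B\'ezout inequality} \citep{heintz}. Let $\mathcal V\subseteq\mathbb C^P$ be an irreducible variety, and let $p$ be a polynomial of degree at most $D$ that does not vanish identically on $\mathcal V$. The irreducible components of $\mathcal V\cap\{p=0\}$, if any, have dimension $\dim\mathcal V-1$ and total degree at most $D\deg\mathcal V$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The coefficients of each branch $f_\sigma$ are polynomials in $\theta$ of degree at most $s+1$. For an irreducible variety $\mathcal V\subseteq\mathbb C^P$, let $\mathcal A(\mathcal V)$ be the finite set of real affine functions $\ell$ such that, for some $\sigma$, we have $f_\sigma=\ell$ at every parameter in $\mathcal V$. Let $x_{\mathcal V}$ minimize
\[
F_{\mathcal V}=\Phi+\max_{\ell\in\mathcal A(\mathcal V)}\ell
\]
over $\X$. If $\mathcal A(\mathcal V)$ is empty, choose any $x_{\mathcal V}\in\X$. Whenever the true parameter $\theta$ lies in $\mathcal V$, we have $F_{\mathcal V}\le F$.

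\emph{Algorithm.}
Put $\Gamma=2^{s+1}(s+1)$, and give $\mathcal V$ the weight $\Gamma^{\dim\mathcal V}\deg\mathcal V\ge1$. Maintain a list of irreducible varieties, initially containing only $\mathbb C^P$. While the list is nonempty, query a centerpoint $\bar x\in\X$ of the weighted points $x_{\mathcal V}$. Let $\ell$ be the returned branch. Choose $g\in\partial(\Phi+\ell)(\bar x)$, and put $\mathcal H=\{x:g^\top(x-\bar x)\ge0\}$. Update each listed $\mathcal V$ as follows.
\begin{enumerate}
\item If $\ell\notin\mathcal A(\mathcal V)$, choose for every $\sigma$ a coefficient $p_\sigma$ of $f_\sigma-\ell$ that does not vanish identically on $\mathcal V$. Replace $\mathcal V$ by the components of all the sets $\mathcal V\cap\{p_\sigma=0\}$.
\item If $\ell\in\mathcal A(\mathcal V)$ and $x_{\mathcal V}\in\mathcal H$, delete $\mathcal V$.
\item Otherwise, keep $\mathcal V$.
\end{enumerate}
When the list is empty, output the queried point with the smallest value of $F$.

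\emph{Correctness.}
At all times, either $\theta$ lies in a listed variety or a minimizer has been queried. The first rule preserves this, because $\ell$ is a branch of the true network. If the second rule deletes a variety containing $\theta$, then
\[
\min_\X F\ge F_{\mathcal V}(x_{\mathcal V})\ge(\Phi+\ell)(x_{\mathcal V})\ge(\Phi+\ell)(\bar x)=F(\bar x),
\]
so $\bar x$ is a minimizer.

\emph{Number of queries.}
By the B\'ezout inequality, the first rule multiplies the weight of a variety by at most $2^s(s+1)/\Gamma=1/2$. Thus every variety with $x_{\mathcal V}\in\mathcal H$ loses at least half its weight, and none gains weight. After $Q$ queries the total weight is at most
\[
\Gamma^P\Big(1-\frac1{2(d+1)}\Big)^Q .
\]
This is less than $1$ once $Q>2(d+1)P\ln\Gamma$, and the list is then empty.
\end{proof}

\subsection{Certification and layered networks}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
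The germ at $0$ determines $\partial f(0)$. By homogeneity, the apex is optimal exactly when $\min_{x\in\B_d}f(1,x)\ge0$. Theorem~\ref{thm:upper} decides this with $O(Ps)$ branch queries.

For the lower bound, take the hard family $(f_b)$ from the proof of Theorem~\ref{thm:lower}, with $N=\Omega(Ps)$ and common branch $g_1$. The networks $\max\{f_b,g_1\}=f_b$ and $\max\{f_b,0\}$ have the same architecture. Homogenize both by multiplying every bias by $x_0$. The apex is optimal for the second network and not for the first.

At the apex, let the oracle return the homogenization of $g_1$. Elsewhere, let it return the value and the lexicographically largest vertex of the subdifferential. This is a branch oracle, and its answer at a feasible $(x_0,x)\ne0$ is determined by the germ of the original network at $x/x_0\in\B_d$. The two networks give the same answers until some query has $x/x_0\in S_b$. For uniform $b$, Lemma~\ref{lem:guess} bounds the probability of this event by $2Q/N$. Success probability $2/3$ on both networks requires $2Q/N\ge1/3$.
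\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layered}]
Here $s=O(L\log L)$ and $P=O(L\log^2L)$, so Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, consider a program in which each step overwrites one register by a nonnegative combination of registers plus an affine function of $x$, optionally followed by ReLU. It is a layered ICNN with one layer per step and one unit per register in each layer. Signed values are carried between layers with bias shifts.

Apply Theorem~\ref{thm:repeat}(a) to the $n$-bit lock of Proposition~\ref{prop:base}. This gives a $Kn$-bit hard family in dimension $3$, and hence in every higher dimension. By \eqref{eq:separate}, we may replace $V_K$ in \eqref{eq:final} by $\max_ku_k$. Its eleven coordinates and the final maximum take $O(K)$ steps and $O(1)$ registers.

It remains to evaluate the circuit for $\varphi_b$, twice. By \eqref{eq:difference}, step $i$ of its chain needs only the inputs, the state $(A_{i+1},O_{i+1},\sum_{j\le i}z_j)$, and the suffix sum $D_{i+1}$. We use checkpointing \citep{griewank}. Suppose we have the state at the left end of a block of indices and the suffix sum at its right end. One forward pass over the block, using only nonnegative combinations, gives the state and the suffix sum at its midpoint. We then process the left half and the right half recursively, in that order. This takes $O(n\log n)$ steps and $O(\log n)$ registers.

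Depth $L$ therefore accommodates $K=\Theta(L)$ and $n=\Theta(L/\log L)$. Every minimizer lies in the last set of the path indexed by $b$, so Lemma~\ref{lem:guess} gives the bound $\Omega(Kn)=\Omega(L^2/\log L)$.
\end{proof}

\end{document}
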